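# ON THE SAMPLE COST OF HIDDEN MINORITIES IN MULTITASK REPRESENTATION LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Multitask learning (MTL) lets related tasks pool their data, but a small group of related tasks must first be found among all the others. We ask how many samples per task this takes. We consider $T\le\mathrm{poly}(d)$ linear regression tasks in dimension $d$, with isotropic sub-Gaussian inputs, bounded regressors and task-dependent $\mathcal O(1)$ noise levels. An unknown minority of $m$ tasks shares a representation of rank $d^{o(1)}$, and the other regressors are arbitrary. We identify an explicit threshold $N_\star(d,T,m)$ at every level of imbalance. For any fixed $\eta>0$, a polynomial-time algorithm achieves vanishing minority risk from $d^{\eta}N_\star$ samples per task, without knowing the group or its size. With $d^{-\eta}N_\star$ samples, there are instances on which no estimator of low degree in the other tasks does noticeably better than predicting zero. When $m\le\sqrt T$, the threshold is of order $\sqrt d+d/m$. When $m\ge\max(\sqrt T,T/d)$, it is of order $1+(d+\sqrt{dT}+T^{3/4})/m$, compared with $1+d/m$ for an oracle that knows the group. In between, it is set by how many moments of the minority the majority can conceal.

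***Index Terms*—** multitask learning, fairness, representation learning, imbalanced data, low-degree lower bounds

## 1. INTRODUCTION

A shared representation lets $m$ related tasks split the cost of learning in dimension $d$, so that each needs only about $1+d/m$ samples. Li and Oymak [1] asked whether a minority keeps this benefit when it is trained with a majority and the group assignments are hidden. They showed that a narrow representation can ignore the minority, whereas a wide enough one can match an oracle that knows the assignments.

However, their positive result needs $N\gtrsim d$ samples per task, and its minority bound scales as $(d+T)/(Nm)$, which deteriorates as the majority grows. It leaves open the regime where MTL matters most: no task can learn alone, and the minority is a tiny fraction of all tasks. This leads to the question: *How many samples per task does an efficient learner need in order to serve a minority that it cannot identify in advance?*

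We study this question for isotropic linear tasks with bounded regressors, $T\le \mathrm{poly}(d)$ and minority rank $d^{o(1)}$. Our bounds match up to a factor $d^\eta$, for any fixed $\eta>0$. Our contributions are as follows.

- Below an explicit threshold $N_\star$, a majority of ordinary linear tasks with unequal noise levels can hide a rank-one minority from all estimators of low task degree (Theorem 1). This class contains low-degree polynomials and allows arbitrary processing of each task's data.
- Above $N_\star$, one polynomial-time algorithm serves every low-rank group (Theorem 2). It needs no separation between groups, no task diversity, and no structure in the majority.

| Minority size $m$ | Known group | Hidden group ($N_\star$) |
|---|---|---|
| $1\le m\le d^{1/2}$ | $d/m$ | $d/m$ |
| $d^{1/2}\le m\le d^{3/2}$ | $\max(1,d/m)$ | $\sqrt d$ |
| $d^{3/2}\le m\le d^{2}$ | $1$ | $d^{5/4}/\sqrt m$ |
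| $d^{2}\le m\le d^{9/4}$ | $1$ | $d^{9/4}/m$ |
| $m\ge d^{9/4}$ | $1$ | $1$ |

**Table 1.** Thresholds on the number of samples per task when $T=d^3$.

### 1.1. Prior Art

Let $K=T/m$ denote the imbalance level.

**Multitask representation learning.** The standard guarantees assume that all tasks share one representation [2, 3], and robust variants tolerate a small fraction of unrelated tasks [4, 5]. Here almost all tasks may be unrelated to the group of interest. For very small groups we use the known idea of regressing one task on the others [6, 7].

**Learning from heterogeneous batches.** These works treat groups whose tasks have one common regressor. Kong et al. [8] and Jain et al. [9] need some tasks with about $\sqrt K$ samples. With adversarial outliers, Das et al. [10] need about $K$ samples per task. Diakonikolas et al. [11] reduce this to $K^{\mathcal O(1/j)}$ using $d^{\mathcal O(j)}\mathrm{poly}(K)$ tasks. The models in [9, 10, 11] allow more general inputs or outliers than ours. Within our model, we obtain the entire tradeoff between the number of tasks and the samples per task.

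**Mixtures and low-degree bounds.** Our algorithm builds on the iterated tensor projection of Liu and Li [12], which clusters Gaussian mixtures from a large polynomial number of samples. Its last step is related to the slicing argument of [13]. For Gaussian mixtures, the analogue of our term $N_1$ below appears in [14]. Carpentier and Verzelen [15] found the analogue of $N_2$ for random orthogonal means, and conjectured a matching algorithm for general means when $K\le d$. They later treated Gaussian means with $K>d$ [16], which leads to a different formula. Our algorithm handles arbitrary bounded regressors at every $K$. Our lower bound combines the cumulant method of [17], coordinate degree [18], and moment matching in the style of [19].

## 2. PROBLEM SETUP

**Notation.** Let $[T]=\{1,\dots,T\}$. We write $\Pi_U$ for the orthogonal projection onto a subspace $U$, and $\mathrm{dist}(\cdot,U)$ for the Euclidean distance to it. Throughout, $A\ge1$ and $\eta\in(0,1)$ are fixed, $T\le d^A$, and $d$ is sufficiently large. Constants in $\lesssim$ and $\mathcal O(\cdot)$ depend only on $A$, $\eta$ and the sub-Gaussian norms.

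The tasks are independent. Task $t\in[T]$ has a dataset $\mathcal D_t$ of $N$ i.i.d. samples from
$$y=\langle\theta_t,x\rangle+z,\qquad \theta_t\in\mathbb R^d,\quad\|\theta_t\|\le1 .$$
The input $x$ and noise $z$ are independent and centered, with $\mathcal O(1)$ sub-Gaussian norms, and $\mathbb E[xx^\top]=I_d$. Their laws may depend on $t$.

A *group* is a nonempty set $S\subseteq[T]$, and its *rank* is the dimension of $\mathrm{span}\{\theta_t:t\in S\}$. The minority of [1] is a group of size $m=T_{\min}$ and rank at most $r_1$. The excess risk of a group is
$$\mathcal R_S=\frac1{|S|}\sum_{t\in S}\mathbb E\|\hat\theta_t-\theta_t\|^2 .$$

For a group size $m$, put $K=T/m$, $d_1=d$, and $d_b=\min\{d,K^{1/(b-1)}\}$ for integers $b\ge2$. Define
$$N_b=\sqrt{d_b}\,\min\{1,K/m\}^{1/(2b)},\qquad N_\star(d,T,m)=\max\Big\{1,\ \frac dm,\ \sup_{b\ge1}N_b\Big\}.\tag{1}$$
An oracle that knows the group can discard the other tasks. This is the case $T=m$, where $N_\star=\max\{1,d/m\}$.

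An estimator has *task degree* at most $D$ if it has the form
$$\hat\theta_t=\sum_{B\subseteq[T]\setminus\{t\},\ |B|\le D}f_B\big(\mathcal D_t,(\mathcal D_s)_{s\in B}\big),$$
where the $f_B$ are arbitrary square-integrable functions. Every polynomial of degree $D$ in the data has this form.

Section 3 states the results, and Appendices A and B prove them.

## 3. MAIN RESULTS

### 3.1. Minorities Below the Threshold

**Theorem 1** *Let $1\le m\le T\le d^A$ and $1\le N\le d^{-\eta}N_\star(d,T,m)$. There is a distribution over instances with the following properties. Inputs and noises are Gaussian, with noise variances in $\{1/2,1\}$. There is a rank-one group $S$ with $\|\theta_t\|^2=1/2$ for $t\in S$, and $|S|\ge m$ with probability $1-o(1)$. For every $t$, every estimator of task degree at most $d^{\eta/4}$ obeys*
$$\mathbb E\big[\|\hat\theta_t-\theta_t\|^2\mid t\in S\big]\ge\tfrac12-\mathcal O(d^{-\eta/2}).$$

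Predicting zero has risk $1/2$, so these estimators have vanishing explanatory power on the minority. Each term $N_b$ corresponds to one way of hiding it. In a space of dimension about $d_b$, the majority can offset the minority's contribution to all moments of order below $2b$. The first informative moment then has order $2b$, and $N_b$ is the sample size at which it becomes visible.

**Corollary 1** *If $m\le\sqrt T$, then $N_\star=\max\{\sqrt d,\,d/m\}$. If $m\ge\max\{\sqrt T,T/d\}$, then*
$$N_\star=\max\Big\{1,\ \frac dm,\ \frac{\sqrt{dT}}m,\ \frac{T^{3/4}}m\Big\}.$$
*In both cases, the majority regressors in Theorem 1 can be taken orthogonal to the minority, as in [1].*

In the first case, $N_b\le N_1=\sqrt d$ for all $b$. In the second, $N_1=\sqrt{dT}/m$ and $N_2=T^{3/4}/m$, while $N_b^{2b}\le K^3/m=N_2^4$ for $b\ge3$. So only $b\le2$ matters, and for these values the construction in Lemma 1 is orthogonal.

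### 3.2. Minorities Above the Threshold

**Theorem 2** *There are $c=c(A,\eta)>0$ and a randomized algorithm with the following guarantee. It receives only the data, $A$ and $\eta$, and runs in time $\mathrm{poly}(N)\,d^{\mathcal O(A/\eta)}$. For every instance with $T\le d^A$ and every group $S$ of rank at most $d^c$,*
$$N\ge d^{\eta}N_\star(d,T,|S|)\quad\Longrightarrow\quad\mathcal R_S\le d^{-c}.$$

We count eigendecompositions and convex quadratic programs as polynomial-time operations.

In the main regime, the algorithm learns a shared subspace of tensors that approximately contains $\theta_t^{\otimes j}$ for most $t\in S$. It raises $j$ by alternating two steps. *Shrink* reduces the dimension of the subspace to about $K$. *Lift* passes from order $j-1$ to order $j$. A direct lift would have dimension $Kd$, but symmetry lets us keep only about $d_j^{\,j}$ dimensions. This is what matches the lower bound. Finally, each task contracts the subspace against its own data to obtain a small private representation.

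**Corollary 2** *Let $S$ have rank at most $d^c$, and put $K=T/|S|$. If $|S|\ge Kd+K^2\min\{d,K\}$, then $N\ge d^\eta$ samples per task give $\mathcal R_S\le d^{-c}$.*

Indeed, $d_b^{\,b}\le K\min\{d,K\}$ for $b\ge2$, so $N_\star=1$. The required group size does not grow as $\eta$ decreases.

## 4. DISCUSSION

In the model of Section 2, the cost of hiding a minority depends on its size in a specific way. The threshold stops growing once $T\ge m^2$, however many majority tasks are added. At moderate imbalance ($K\le d$), it falls to the oracle level once $m$ exceeds both $\sqrt{dT}$ and $T^{3/4}$.

The results have three limits. First, apart from the information-theoretic term $d/m$, Theorem 1 concerns a restricted class of estimators, and we do not claim that our algorithm belongs to that class. Low-degree bounds are standard evidence of computational hardness, but they have exceptions [20]. Second, we locate the point at which the risk starts to vanish, and not its optimal rate of decay. Third, we do not determine the threshold for ranks that are large powers of $d$.

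## A. PROOF OF THEOREM 1

### A.1. The Hard Instances

A *null* task has regressor $0$ and noise variance $1$. For a unit vector $\omega$, an *$\omega$-task* has regressor $\omega/\sqrt2$ and noise variance $1/2$. All inputs are $\mathcal N(0,I_d)$. The assumptions give $N_\star\ge d^\eta$.

Suppose first that $N_\star=d/m$. Draw $v$ uniformly from the unit sphere, let a random set $S$ of $m$ tasks be $v$-tasks, and let the rest be null. Reveal $S$ and the noiseless labels. The component of $v$ orthogonal to the $mN$ inputs of $S$ remains symmetric in sign. So every estimator has risk at least $\frac12(1-mN/d)\ge\frac12(1-d^{-\eta})$.

Otherwise $N_\star=N_b>d/m$ for some $b$, and we take the smallest such $b$. Since $d^{2\eta}\le N_b^2\le d_b$, we have $b\le1+A/(2\eta)$ and $m>\sqrt d$. Also $K\ge d^\eta$. For $b\ge2$ this follows from $K\ge d_b$, and for $b=1$ from $N_1^2\le Kd/m<KN_1$.

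Put $\alpha=4/K$ and $k=\lfloor c_bd_b\rfloor$, where $c_1=1$, $c_2=1/4$, and $c_b$ is a small constant for $b\ge3$. Since $T\alpha^2=16m/K$, definition (1) gives
$$k\gtrsim d^{2\eta},\qquad N^2/k\lesssim d^{-2\eta},\qquad T\alpha^2(N^2/k)^b\lesssim d^{-2\eta b}.\tag{2}$$

Let $\sigma$ be the uniform measure on the unit sphere of $\mathbb R^k\subseteq\mathbb R^d$. In this appendix, $x=\langle v,v'\rangle$ for independent $v,v'\sim\sigma$, and $\|\cdot\|_p$ refers to the law of $x$. Let $P_j$ be the orthogonal (Gegenbauer) polynomials for this law, with $P_j(1)=1$. We use the following standard facts [21, 22].

- **(F1)** $x^i=\sum_{j\le i}\beta_{ij}P_j(x)$, where $\beta_{ij}\ge0$ and $\sum_j\beta_{ij}=1$.
- **(F2)** If a signed measure $\mu_v$ is invariant under orthogonal maps fixing $v$, then $\int P_j(\langle\omega,w\rangle)\,d\mu_v(\omega)=\hat\mu_jP_j(\langle v,w\rangle)$ for unit $w$. Here $\hat\mu_j=\int P_j(\langle\omega,v\rangle)\,d\mu_v(\omega)$.
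- **(F3)** For $|s|\le1$, $|P_j(s)|\le\mathbb E\,(s^2+(1-s^2)\xi^2)^{j/2}\le1$, where $\xi$ is a coordinate of a uniform unit vector in $\mathbb R^{k-1}$.
- **(F4)** A polynomial $f$ of degree $i$ obeys $\|f\|_p\le(p-1)^{i/2}\|f\|_2$ for $p\ge2$.

**Lemma 1** *There are $\varepsilon\in(0,1]$ and an orthogonally equivariant family of probability measures $\nu_v=\nu_{-v}$ on the sphere such that $\varepsilon\nu_v(\{\pm v\})=\alpha$. Moreover, $\mu_v=\varepsilon(\nu_v-\sigma)$ satisfies $\hat\mu_j=0$ for $j<2b$, and $|\hat\mu_j|\lesssim\alpha$ for all $j$. For $b\le2$, the remaining mass of $\nu_v$ lies in $v^\perp$.*

*Proof.* Let $\delta_{\pm v}$ be uniform on $\{\pm v\}$. In each case below, $\hat\mu_0$ and all odd coefficients vanish.

For $b=1$, take $\nu_v=\delta_{\pm v}$ and $\varepsilon=\alpha$.

For $b=2$, take $\varepsilon=\alpha k$ and $\nu_v=\frac1k\delta_{\pm v}+(1-\frac1k)\sigma_{v^\perp}$, where $\sigma_{v^\perp}$ is uniform on the equator. Since $P_2(0)=-1/(k-1)$, we have $\hat\mu_2=0$. For $j\ge2$, (F3) gives $|P_j(0)|\le1/(k-1)$, so $|\hat\mu_j|\lesssim\alpha$.

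For $b\ge3$, note that the density of $\zeta=\sqrt k\,x$ is bounded below on $[-1,1]$, uniformly in large $k$. Hence the Gram matrix of the functions $\zeta^{2i}\mathbf 1_{|\zeta|\le1}$, $0\le i<b$, has an inverse of norm $\mathcal O(1)$. Solving the corresponding linear system gives an even function $\chi(x)$, supported on $|x|\le k^{-1/2}$, with
$$\mathbb E[\chi(x)x^{2i}]=1\quad(0\le i<b),\qquad|\chi|\lesssim k^{b-1}.$$
For small $c_b$ we have $\alpha|\chi|\le1$. Take $\varepsilon=1$ and $\nu_v=\alpha\delta_{\pm v}+(1-\alpha\chi(\langle v,\cdot\rangle))\sigma$. The moment conditions give $\hat\mu_j=0$ for $j<2b$. For $j\ge2b$, (F3) gives $|P_j|\lesssim k^{-b}$ on the support of $\chi$, so $|\hat\mu_j|\lesssim\alpha$. ∎

Draw $v\sim\sigma$. Given $v$, generate the tasks independently. With probability $\varepsilon/2$ a task is an $\omega$-task with $\omega\sim\nu_v$, and otherwise it is null. Let $S$ consist of the tasks with $\omega=\pm v$. Then $|S|$ is binomial with mean $2m$, so $|S|\ge m$ with probability at least $1-e^{-m/4}$.

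### A.2. Likelihood Ratios

Let $Q$ be the law of a null dataset, and let $L_\omega$ be the density of an $\omega$-dataset with respect to $Q$. With normalized Hermite polynomials $h_i$, Mehler's formula writes the density of one sample $(\mathbf x,y)$ as $\sum_i2^{-i/2}h_i(y)h_i(\langle\omega,\mathbf x\rangle)$. Therefore
$$\langle L_\omega,L_{\omega'}\rangle_Q=\Psi(\langle\omega,\omega'\rangle),\qquad\Psi(s)=(1-s/2)^{-N}=\sum_ia_is^i,\qquad a_i=2^{-i}\tbinom{N+i-1}{i}.$$
We have $\Psi(x)\le e^{N|x|}$ and $|\Psi(x)-1-Nx/2|\lesssim N^2x^2e^{N|x|}$. Since $\sqrt k\,x$ is sub-Gaussian, (2) yields
$$\|\Psi\|_4\lesssim1,\qquad\mathbb E\Psi(x)-1\lesssim d^{-2\eta}.\tag{3}$$

Put $\bar L=\int L_\omega\,d\sigma$. Given $v$, a dataset has density $1+\ell_v\ge1/2$, where
$$\ell_v=\bar\ell+\tilde\ell_v,\qquad\bar\ell=\tfrac\varepsilon2(\bar L-1),\qquad\tilde\ell_v=\tfrac12\int L_\omega\,d\mu_v(\omega).$$
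Write $G(x)=\langle\tilde\ell_v,\tilde\ell_{v'}\rangle_Q$ and $D=\lfloor d^{\eta/4}\rfloor$.

**Lemma 2** *There is $g\lesssim d^{-3\eta/2}/T$ such that $\|G\|_p\le g$ for $2\le p\le2D$.*

*Proof.* By (F1) and (F2), $G=\sum_ia_iG_i$ with $G_i=\frac14\sum_j\beta_{ij}\hat\mu_j^2P_j$. Lemma 1 gives $G_i=0$ for $i<2b$ and $\|G_i\|_\infty\lesssim\alpha^2$. By orthogonality, it also gives
$$\|G_i\|_2\lesssim\alpha^2\|x^i\|_2\le\alpha^2(2i/k)^{i/2}.$$

Let $I=\lceil4N+3b\log d\rceil$. For $i\le I$, use (F4) and $a_i\le(e(N+i)/2i)^i$ to get
$$a_i\|G_i\|_p\lesssim\alpha^2\Big(\frac{e^2p\,(N^2/i+i)}{k}\Big)^{i/2}\le\alpha^2\Big(\frac{CDN^2\log d}{k}\Big)^{i/2}.$$
The base is $o(1)$ by (2), so these terms sum to $\mathcal O(\alpha^2(DN^2\log d/k)^b)$. The remaining terms contribute no more, because
$$\sum_{i>I}a_i\le(2/3)^I\Psi(3/2)=(2/3)^I4^N\le d^{-b}.$$
The last bound in (2) finishes the proof. ∎

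### A.3. A Cumulant Bound

Let $\pi$ be any law for $v$. For a set $B$ of tasks, define
$$\tilde M_B=\mathbb E_\pi\,\tilde\ell_v^{\otimes B},\qquad\tilde X_B=\mathbb E_\pi\,v\otimes\tilde\ell_v^{\otimes B}.$$
These are scalar and vector-valued functions of $(\mathcal D_s)_{s\in B}$. Their norms are taken in $L^2(Q^{\otimes B})$.

**Lemma 3** *Suppose that $\|\tilde M_B\|\le\beta^{|B|}$ and $\|\tilde X_B\|\le\rho\beta^{|B|}$ for $|B|\le D$, and that $72TD\beta^2\le1$. Given $v\sim\pi$, let at most $T$ datasets be i.i.d. with density $1+\ell_v$. If $f$ is a sum of square-integrable functions of at most $D$ datasets each, then*
$$(\mathbb E\langle f,v\rangle)^2\le2\rho^2\,\mathbb E\|f\|^2.$$

*Proof.* Define $M_B$ and $X_B$ in the same way from $\ell_v$. For families indexed by sets, write $(F*H)_B=\sum_{C\subseteq B}F_C\otimes H_{B\setminus C}$. This product is associative. Since $\tilde M_\emptyset=1$, the equation $\tilde X=\kappa*\tilde M$ defines $\kappa$ recursively. Multiplying it by the family $(\bar\ell^{\otimes B})_B$ gives $X=\kappa*M$.

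We claim that $\|\kappa_B\|\le\rho\,q!\,(3\beta)^q$ for $q=|B|\le D$. This holds for $q=0$. For $q\ge1$, induction gives
$$\|\kappa_B\|\le\rho\beta^q\Big(1+q!\sum_{i<q}\frac{3^i}{(q-i)!}\Big)\le\rho\beta^q\big(1+q!\,3^q(e^{1/3}-1)\big)\le\rho\,q!\,(3\beta)^q .$$

Since $1+\ell_v\ge1/2$, each summand of $f$ is square-integrable under the product of copies of $Q$. Let $f=\sum_{|B|\le D}f_B$ be its Hoeffding decomposition under that product. Thus $f_B$ has mean zero in each argument, and $\mathbb E\langle f,v\rangle=\sum_B\langle X_B,f_B\rangle$.

Generate each dataset as follows. With probability $1/2$ it equals $Z_s\sim Q$, drawn independently of everything else. Otherwise it is drawn from the density $1+2\ell_v$. Averaging over everything except $v$ and $Z=(Z_s)_s$ maps a centered function $\phi(\mathcal D_s)$ to $\phi(Z_s)/2+\langle\ell_v,\phi\rangle$. Hence $\mathbb E[f\mid Z]$ has Hoeffding components
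$$\bar f_C=2^{-|C|}\sum_{B\supseteq C}\langle M_{B\setminus C},f_B\rangle,$$
where the inner product integrates the variables in $B\setminus C$. Jensen's inequality gives $\sum_C\|\bar f_C\|^2\le\mathbb E\|f\|^2$.

Now $X=\kappa*M$ implies $\mathbb E\langle f,v\rangle=\sum_C2^{|C|}\langle\kappa_C,\bar f_C\rangle$. Apply Cauchy–Schwarz, using
$$\sum_{|C|\le D}4^{|C|}\|\kappa_C\|^2\le\rho^2\sum_{q\le D}(36T\beta^2)^q\,q!\le2\rho^2.\qquad∎$$

### A.4. Completing the Proof

Condition on $t\in S$. Since $\nu_v=\nu_{-v}$, we may assume that $\theta_t=v/\sqrt2$. Then $\mathcal D_t$ has marginal density $\bar L$, and the posterior of $v$ given $\mathcal D_t$ is $\pi=(L_v/\bar L)(\mathcal D_t)\,\sigma$. We apply Lemma 3 with this $\pi$.

For $q=|B|\le D$, Hölder's inequality, (3) and Lemma 2 give
$$\mathbb E_{\mathcal D_t\sim Q}\big[\bar L^2\|\tilde M_B\|^2\big]=\mathbb E[\Psi G^q]\lesssim g^q,\qquad\mathbb E_{\mathcal D_t\sim Q}\big[\bar L^2\|\tilde X_B\|^2\big]=\mathbb E[x\Psi G^q]\lesssim k^{-1/2}g^q .$$
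Take $\beta^2=d^\eta g$ and $\rho^2=d^{\eta/2}k^{-1/2}\lesssim d^{-\eta/2}$. Then $TD\beta^2\lesssim d^{-\eta/4}$.

By (3), $\mathrm{Var}_Q\bar L\lesssim d^{-2\eta}$. So $Q(\bar L<1/2)\lesssim d^{-2\eta}$, and the laws $Q$ and $\bar LQ$ differ by $\mathcal O(d^{-\eta})$ in total variation. The norms above depend on $B$ only through $q$, and $\tilde M_\emptyset=1$. Markov's inequality and a union bound over $q$ show that the hypotheses of Lemma 3 hold, except with probability $\mathcal O(d^{-\eta/2})$ over $\mathcal D_t$.

On the exceptional event, use $\langle\hat\theta_t,v\rangle\le\|\hat\theta_t\|$. Cauchy–Schwarz then gives
$$\mathbb E\langle\hat\theta_t,v\rangle\lesssim d^{-\eta/4}(\mathbb E\|\hat\theta_t\|^2)^{1/2}.$$
Expanding $\mathbb E\|\hat\theta_t-v/\sqrt2\|^2$ and minimizing over $\mathbb E\|\hat\theta_t\|^2$ proves Theorem 1. ∎

## B. PROOF OF THEOREM 2

Set
$$\Lambda=d^{\eta/12},\qquad h=d^{\eta/2},\qquad J=\lceil1+4(A+1)/\eta\rceil,\qquad c=\eta/(100J).$$
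Fix a group $S$ of rank $r\le d^c$. We first assume that $m=|S|$ is known, and remove this assumption in Section B.5.

### B.1. Copies and Leverage

Split each dataset into a constant number of batches of size $n\asymp N$. From a batch of task $t$, form the *copy*
$$u=\frac1n\sum_iy_ix_i+\mathcal N(0,I_d/n).$$
Every step below uses fresh copies. Products of sub-Gaussian variables are sub-exponential, so
$$\mathbb Eu=\theta_t,\qquad I/n\preceq\mathrm{Cov}(u)\preceq CI/n,\qquad\|\langle a,u-\theta_t\rangle\|_{L^p}\lesssim p\|a\|/\sqrt n\quad(p\ge2).\tag{4}$$

In particular, $\|\langle a,u\rangle\|_{L^4}\lesssim\|\langle a,u\rangle\|_{L^2}$. Minkowski's inequality extends this to vector-valued linear functions of $u$. Applying it to one independent copy at a time gives, for every linear map $F$ and $j\le J$,
$$\mathbb E\|F(u^{(1)}\otimes\dots\otimes u^{(j)})\|^4\lesssim\big(\mathbb E\|F(u^{(1)}\otimes\dots\otimes u^{(j)})\|^2\big)^2.\tag{5}$$

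If $\hat\theta$ is the Euclidean projection of $u$ onto a closed convex set containing $w$, then
$$\|\hat\theta-\theta_t\|^2\le\|w-\theta_t\|^2+2\langle u-\theta_t,\hat\theta-w\rangle.\tag{6}$$

Write $\psi_{t,j}=\theta_t^{\otimes j}$. For $t\in S$, define the leverage
$$\lambda_{t,j}=\psi_{t,j}^\top\Big(\sum_{s\in S}\psi_{s,j}\psi_{s,j}^\top\Big)^{+}\psi_{t,j}.$$
It satisfies
$$\sum_{t\in S}\lambda_{t,j}\le r^j,\qquad\psi_{t,j}\psi_{t,j}^\top\preceq\lambda_{t,j}\sum_{s\in[T]}\psi_{s,j}\psi_{s,j}^\top.\tag{7}$$

### B.2. Small Groups

Suppose that $m\le\max\{K,\sqrt d\}$. Then $n\gtrsim d^\eta\max\{\sqrt d,d/m\}$. Take one copy $u_s$ from every task. Estimate $\theta_t$ by projecting a fresh copy $u$ of task $t$ onto $\{\sum_sa_su_s:\|a\|_1\le\Lambda\}$.

For $t\in S$, we can write $\theta_t=\sum_{s\in S}a_s\theta_s$ with $\|a\|^2=\lambda_{t,1}$. If $m\lambda_{t,1}\le\Lambda^2$, then $w=\sum_sa_su_s$ is feasible and $\mathbb E\|w-\theta_t\|^2\lesssim\lambda_{t,1}d/n$. By (7), the other tasks form at most a fraction $r/\Lambda^2$ of $S$. For them take $w=0$.

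The last term in (6) is at most $4\Lambda\max_s|\langle u-\theta_t,u_s\rangle|$. By (4), its expectation is
$$\lesssim\frac{\Lambda\log d}{\sqrt n}\,\mathbb E\max_s\|u_s\|\lesssim\frac{\Lambda\log^2d}{\sqrt n}\big(1+\sqrt{d/n}\big).$$
Therefore
$$\mathcal R_S\lesssim\frac{rd}{mn}+\frac r{\Lambda^2}+\Lambda\log^2d\,\Big(\frac1{\sqrt n}+\frac{\sqrt d}n\Big)\lesssim d^{-\eta/7}.$$
In Sections B.3 and B.4 we assume that $m>\max\{K,\sqrt d\}$.

### B.3. The Shared Subspace

**Shrink.** Let $W\subseteq(\mathbb R^d)^{\otimes j}$ have dimension $q\ge1$. Put
$$\kappa=\sum_{b=0}^j\frac{\min\{q,d^b\}}{n^b},\qquad\tau=\frac m\Lambda,\qquad\gamma=\frac\kappa\tau .$$
For each task $s$, let $X_s$ and $X_s'$ be independent vectors of the form $\Pi_W(u^{(1)}\otimes\dots\otimes u^{(j)})$. Compute
$$\hat M=\sum_{s\in[T]}X_s(X_s'+\gamma X_s)^\top .$$
Output the span $W'\subseteq W$ of the left singular vectors of $\hat M$ with singular value above $\tau$. If $W=\{0\}$, output $\{0\}$.

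**Lemma 4** *If $\gamma\le1$, then $\mathbb E\dim W'\lesssim T/\tau+T\kappa^2/\tau^2$. Moreover, for $t\in S$,*
$$\mathbb E\,\mathrm{dist}(\psi_{t,j},W')^2\le\mathrm{dist}(\psi_{t,j},W)^2+\mathcal O(\tau\lambda_{t,j}).$$

*Proof.* Put $\phi_s=\Pi_W\psi_{s,j}=\mathbb EX_s$ and $\Sigma=\sum_s\mathbb EX_sX_s^\top$. By (4),
$$\mathbb E\|X_s\|^2\le\mathrm{tr}\big(\Pi_W(\theta_s\theta_s^\top+CI/n)^{\otimes j}\big)\lesssim\kappa.$$
Indeed, a term of the expansion with $b$ identity factors has norm at most $1$ and trace at most $d^b$, apart from its coefficient $(C/n)^b$.

The mean of $\hat M$ is $M=\sum_s\phi_s\phi_s^\top+\gamma\Sigma\succeq0$. For any fixed vector $a$, independence across tasks, Cauchy–Schwarz and (5) give
$$\mathbb E\|(\hat M-M)a\|^2\le\sum_s\mathbb E\big[\|X_s\|^2\langle X_s'+\gamma X_s,a\rangle^2\big]\lesssim\kappa\,a^\top\Sigma a.\tag{8}$$
Summing over an orthonormal basis gives $\mathbb E\|\hat M-M\|_F^2\lesssim T\kappa^2$. Also $\mathrm{tr}\,M\lesssim T+T\kappa^2/\tau$. By Weyl's inequality,
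$$\dim W'\le\frac{2\,\mathrm{tr}\,M}\tau+\frac{4\|\hat M-M\|_F^2}{\tau^2},$$
which proves the first claim.

For the second, let $a=(M+\tau I)^{-1}\phi_t$. By (7), $a^\top(M+\tau I)a\le\lambda_{t,j}$. Hence $\tau\|a\|^2\le\lambda_{t,j}$ and $\gamma\,a^\top\Sigma a\le\lambda_{t,j}$. Decompose
$$\phi_t=\hat Ma+(M-\hat M)a+\tau a .$$
The first term is within $\tau\|a\|$ of $W'$, and the third has norm $\tau\|a\|\le\sqrt{\tau\lambda_{t,j}}$. By (8), the second has mean squared norm $\lesssim\kappa\lambda_{t,j}/\gamma=\tau\lambda_{t,j}$. Since $W'\subseteq W$, Pythagoras' theorem completes the proof. ∎

**Lift.** Given $U\subseteq(\mathbb R^d)^{\otimes(j-1)}$ with $j\ge2$, compress the operator $\Pi_U\otimes I$ to the space of symmetric tensors of order $j$. Output the span $W$ of its eigenvectors with eigenvalue at least $1-1/\log d$.

The next lemma is a robust form of Macaulay's bound on the growth of spaces of polynomials. Its entropy step is a quantum Shearer inequality, as in [24].

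**Lemma 5** *We have $\dim W\lesssim(\dim U)^{j/(j-1)}$. Moreover, for $\|\theta\|\le1$,*
$$\mathrm{dist}(\theta^{\otimes j},W)^2\le\log d\cdot\mathrm{dist}(\theta^{\otimes(j-1)},U)^2.$$

*Proof.* The tensor $\theta^{\otimes j}$ is symmetric, and the quadratic form of $I-\Pi_U\otimes I$ at this tensor equals $\|\theta\|^2\mathrm{dist}(\theta^{\otimes(j-1)},U)^2$. The compression of this operator is positive semidefinite, and its eigenvalues outside $W$ exceed $1/\log d$. This gives the distance bound.

For the dimension bound, assume $W\ne\{0\}$. The density matrix $\Pi_W/\dim W$ is invariant under permutations of the $j$ factors. Let $H_i$ be the von Neumann entropy of its marginal on $i$ factors, so that $H_0=0$ and $H_j=\log\dim W$.

Strong subadditivity [23] states that $H(XYZ)+H(Y)\le H(XY)+H(YZ)$ for every tripartite density matrix. It gives $H_{i+1}+H_{i-1}\le2H_i$, and hence $H_j\le\frac j{j-1}H_{j-1}$.

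The marginal on $j-1$ factors puts mass at least $1-1/\log d$ on $U$. Pinching it onto $U$ and $U^\perp$ does not decrease entropy, so
$$H_{j-1}\le\log2+\log\dim U+\frac{\log d^{j-1}}{\log d}=\log\dim U+\mathcal O(1).\qquad∎$$

**Construction.** Put $\bar K=\Lambda^4K$. At level $j=1$, start from $W=\mathbb R^d$. At levels $j=2,\dots,J$, start from the lift of $U_{j-1}$. Apply Shrink $\lceil J/\eta\rceil$ times and call the result $U_j$.

If a call with input dimension $q$ returns dimension above $\max\{\bar K,d^{-\eta}q\}$, declare a failure and replace its output by $\{0\}$. This rule ensures $\dim U_j\le\bar K$. By Lemma 5, every input at a level $j\ge2$ has $q\lesssim\bar K^{j/(j-1)}$.

We now check that Lemma 4 applies and that failures are rare. Let $q_b=\min\{q,d^b\}$ for $1\le b\le j$. Then
$$q_b\lesssim\Lambda^8d_b^{\,b}.$$
This is immediate for $b=1$, and follows from $j/(j-1)\le b/(b-1)\le2$ for $b\ge2$. Since $n\gtrsim d^\eta N_b$ and $N_b^{2b}=(K/m)d_b^{\,b}$,
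$$\frac Km\cdot\frac{q_b}{n^{2b}}\lesssim\Lambda^8d^{-2\eta}=\Lambda^{-16}.\tag{9}$$

For $b\ge2$ we have $q_b\lesssim\Lambda^8K^2\le\Lambda^8T$. Together with (9), this gives $q_b/n^b\lesssim m/\Lambda^4$. Also $q_1/n\le d/n\lesssim md^{-\eta}$ and $m>\sqrt d$. Hence $\gamma\le1$.

Next, (9) and $q_b\le q$ give $(K/m)\kappa^2\lesssim1+\Lambda^{-16}q$. Lemma 4 therefore yields
$$\mathbb E\dim W'\lesssim\Lambda K+\Lambda^2+\Lambda^{-14}q\lesssim\Lambda^{-2}\max\{\bar K,d^{-\eta}q\}.$$
So each call fails with probability $\mathcal O(\Lambda^{-2})$.

By Lemma 4 and (7), each call adds $\mathcal O(r^J/\Lambda)$ to the average over $S$ of the expected squared distance, including failures. Each lift multiplies this average by at most $\log d$. Since $r^J\le\Lambda^{1/2}$,
$$\frac1m\sum_{t\in S}\mathbb E\,\mathrm{dist}(\theta_t^{\otimes J},U_J)^2\lesssim\frac{r^J\log^Jd}{\Lambda}\lesssim\Lambda^{-1/4}.\tag{10}$$

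### B.4. The Private Representations

Fix a task and write $\theta=\theta_t$. Start from $V_J=U_J$. For $j=J,\dots,2$, perform the following steps, with $k=\dim V_j$.

1. Let $R$ be the $d\times d$ partial trace of $\Pi_{V_j}$ over the last $j-1$ factors. Let $E_j$ be the span of its eigenvectors with eigenvalue above $k/h$. Since $\mathrm{tr}\,R=k$, we have $\dim E_j\le h$.
2. Take a fresh copy $u$ of this task and put $a=\Pi_{E_j^\perp}u$. Let $\Gamma$ be the restriction of the contraction $a^\top\otimes I$ to $V_j$.
3. Let $V_{j-1}$ be the span of the left singular vectors of $\Gamma$ with singular value above $h^{-1/8}$. If its dimension exceeds $k/\sqrt h$, declare a failure and replace it by $\{0\}$.

Finally, put $E=E_2+\dots+E_J$ and output $\hat\theta_t=\Pi_Eu$ for one more copy $u$. Note that $V_1=\{0\}$, because $\bar Kh^{-(J-1)/2}<1$.

Conditionally on the past, $\mathbb E\|\Gamma\|_F^2=\mathbb E\,a^\top Ra\lesssim k/h+k/n\lesssim k/h$. Before replacement, $\dim V_{j-1}\le h^{1/4}\|\Gamma\|_F^2$. So step 3 fails with probability $\mathcal O(h^{-1/4})$.

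Write $e_j=\mathrm{dist}(\theta^{\otimes j},V_j)$ and $\delta_j=\mathrm{dist}(\theta,E_j)$, both at most $1$. Decompose $\theta^{\otimes j}=w+w^\perp$ with $w\in V_j$, $\|w\|\le1$ and $\|w^\perp\|=e_j$. Contracting with $a$ gives
$$\langle a,\theta\rangle\,\theta^{\otimes(j-1)}=\Gamma w+(a^\top\otimes I)w^\perp.$$
Unless step 3 fails, $\Gamma w$ is within $h^{-1/8}$ of $V_{j-1}$. By (4), $\langle a,\theta\rangle$ has mean $\delta_j^2$ and variance $\mathcal O(1/n)$. Also $\mathbb E\|(a^\top\otimes I)w^\perp\|^2\lesssim e_j^2$. Therefore
$$\mathbb E[\delta_j^2e_{j-1}\mid\text{past}]\lesssim e_j+h^{-1/8}.$$

Multiply by $\prod_{i>j}\delta_i^2\le1$, which is determined by the past, and iterate over $j$. This gives
$$\mathbb E\Big[e_1\prod_{j=2}^J\delta_j^2\Big]\lesssim\mathbb Ee_J+h^{-1/8}.$$
Let $\Delta_t=\mathrm{dist}(\theta_t,E)$. It is at most each $\delta_j$ and at most $e_1=\|\theta_t\|$. So the left side is at least $\mathbb E\Delta_t^{2J-1}$. Averaging over $S$, using (10) and Jensen's inequality, we obtain
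$$\frac1m\sum_{t\in S}\mathbb E\Delta_t^2\lesssim\Lambda^{-1/(8J)}.$$
Since $\dim E\le Jh$, we conclude that
$$\mathcal R_S\lesssim\Lambda^{-1/(8J)}+h/n\lesssim d^{-\eta/(96J)}.$$

### B.5. Unknown Group Size

Run the procedure for every $m\in[T]$ on the same copies. It is well defined whether or not the sample size condition holds for that $m$. Project each output onto the unit ball, which cannot increase its error.

Each task now has $T$ candidates. Project a final fresh copy onto their convex hull. Apply (6) with $w$ equal to the candidate for $m=|S|$. By (4), this adds $\mathcal O(\log d/\sqrt n)$ to the risk. Hence $\mathcal R_S\lesssim d^{-\eta/(96J)}$, which is at most $d^{-c}$ for large $d$.

The algorithm does not depend on $S$, and all its matrices have size $d^{\mathcal O(J)}$. This proves Theorem 2. ∎
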